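# How many row assignments must be enumerated in multi-row facility layout?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semidefinite approach of Hungerländer and Anjos to the Multi-Row Facility Layout Problem solves one relaxation for every assignment of $n$ departments to $m$ rows. We study how far this enumeration can be shortened by a list of assignments that may depend on the department lengths but not on the weights. The bounds are for worst-case lengths, fixed $m\ge2$ and growing $n$. To preserve an optimal layout, a constant fraction of all assignments must be kept. To preserve a layout within a factor $\alpha<2$ of optimal, at least $m^{(2-\alpha)n-o(n)}$ must be kept. For every fixed $\alpha>3$ the required number falls to $(\Theta(\log m))^n$, and we prove both the upper and the lower bound. If the largest weighted distance is minimized instead of the weighted sum, then the transition occurs exactly at 3: a constant fraction of all assignments is needed if and only if $\alpha<3$.

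**Key Words:** Facilities planning and design, row assignment, lower bounds, interval coloring, global optimization.

## 1 Introduction

Row layout problems ask for an arrangement of departments along parallel lines that keeps strongly interacting departments close together. An instance of the Multi-Row Facility Layout Problem (MRFLP) has $m\ge2$ rows, $n$ departments with positive integer lengths $\ell_i$, and weights $c_{ij}\ge0$. A *layout* $(r,x)$ consists of a row assignment $r:[n]\to[m]$ and centers $x\in\mathbb R^n$ with

$$|x_i-x_j|\ge \tfrac12(\ell_i+\ell_j)\qquad\text{whenever } i\ne j,\ r(i)=r(j).$$

The objective is to minimize $\sum_{i<j}c_{ij}|x_i-x_j|$. We also consider the bottleneck version (B-MRFLP), which minimizes $\max_{i<j}c_{ij}|x_i-x_j|$.

Hungerländer and Anjos [8] obtain global bounds for the (MRFLP) by solving a semidefinite relaxation for each of the roughly $m^n/m!$ row assignments. This factor remains however fast the individual subproblems are solved. It is therefore natural to ask how many of the assignments are needed.

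Fix $\alpha\ge1$. An assignment *serves* an instance if some layout with this assignment costs at most $\alpha$ times the optimum. A list of assignments is *$\alpha$-sufficient* for the lengths $\ell$ if, for every choice of weights, one of its members serves the instance. The smallest subproblem bound over such a list, divided by $\alpha$, is a valid global lower bound.

Let $N_\alpha(m,n)$ be the size of a shortest $\alpha$-sufficient list, maximized over $\ell$, and define the *growth rate*

$$\beta_\alpha(m)=\limsup_{n\to\infty}N_\alpha(m,n)^{1/n}\le m.$$

The corresponding quantities for the (B-MRFLP) are $N^{\max}_\alpha$ and $\beta_\alpha^{\max}$.

**Toy Example.** Take two rows and lengths $\ell_1=\ell_2=9$, $\ell_3=\ell_4=1$. Weights that are not mentioned are zero.

- For $c_{12}=1$ and $c_{13}=c_{24}=2$, the assignment $\{1,4\},\{2,3\}$ gives cost 5. Every other assignment costs at least 9.
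- For $c_{12}=1$ and $c_{14}=c_{23}=2$, the same holds for $\{1,3\},\{2,4\}$.
- The assignment $\{1,2\},\{3,4\}$ gives cost 9 in both cases.

So these two instances need two assignments for optimality, but only one for the factor $9/5$.

Our contribution consists of the following bounds, where $H_m=\sum_{i=1}^m1/i$ and the constant in the upper bound of the last line depends on $\alpha$.

| Factor | $\beta_\alpha(m)$ | $\beta^{\max}_\alpha(m)$ |
|---|---|---|
| $\alpha=1$ | $m$ | $m$ |
| $1<\alpha<2$ | at least $m^{2-\alpha}$ | $m$ |
| $2\le\alpha<3$ | at least $H_{m+1}-1$ | $m$ |
| $\alpha=3$ | in $[H_{m+1}-1,\ m-0.3]$ | in $[H_{m+1}-1,\ m-0.3]$ |
| $\alpha>3$ | $\Theta(\log m)$ | $\Theta(\log m)$ |

For $\alpha=1$ and fixed $m$ we show more precisely that complete enumeration is optimal up to a constant factor. With two rows, at least $2^{n-2}-2$ of the $2^{n-1}-1$ assignments are needed. Each upper bound is achieved by one list that works for all lengths. The lower bounds do not restrict methods that use the weights to discard assignments.

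Section 2 reviews related work. Section 3 proves the lower bounds. Section 4 constructs short lists, the key result being Theorem 8, and then treats equal and nearly equal lengths. Section 5 states the remaining questions.

## 2 Previous Work on Row Assignments

### 2.1 Enumeration Schemes for Row Layout

Hungerländer and Anjos enumerated row assignments first for space-free layouts [7] and then for the (MRFLP) [8]. Fischer et al. [4] combine enumeration with mixed-integer formulations for a fixed assignment, and exclude some assignments by combinatorial arguments. Any valid exclusion rule that uses only the lengths yields a 1-sufficient list. For equal lengths the departments can be aligned in columns [8, Lemma 4], a structure exploited by Anjos et al. [2]. We are not aware of earlier lower bounds on the number of assignments, or of bounds that depend on $\alpha$.

### 2.2 Related Coloring Problems

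The *overlap graph* of given centers $x$ joins $i$ and $j$ if $|x_i-x_j|<(\ell_i+\ell_j)/2$. The pair $(r,x)$ is a layout exactly when $r$ properly colors this graph. Sufficient lists are thus related to perfect hash families [5] and color-coding [1], from which we take the standard sampling argument of Lemma 5.

Gutowski et al. [6] study proper colorings of intervals that are monotone under containment. They show that $2\omega-1$ colors suffice for clique number $\omega$, and that this is tight. Their tight example nests smaller copies inside two overlapping intervals, a pattern that also appears in Section 3.1. Our Lemma 6 obtains a monotone coloring without additional colors by moving the centers apart. It uses the tripling argument of the Vitali covering lemma. The last estimate in the proof of Theorem 4 follows Knopp's proof of Carleman's inequality [9].

## 3 Lower Bounds on the Number of Row Assignments

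In each construction we fix the lengths and vary the weights so that a single assignment serves few of the resulting instances. Adding a department with zero weights shows that $N_\alpha$ and $N_\alpha^{\max}$ are nondecreasing in $n$. Hence the divisibility assumptions below are harmless.

We use the following count twice. Suppose that $r$ puts $qp_c$ of $q$ given departments in row $c$. Distribute these departments over $q$ *slots* by a uniformly random bijection, and record the row found in each slot. Every word with frequencies $p$ then occurs with probability

$$\frac{\prod_c(qp_c)!}{q!}\le(q+1)^m e^{-q\operatorname{Ent}(p)},\qquad \operatorname{Ent}(p)=-\sum_cp_c\ln p_c, \tag{1}$$

see [3, Theorem 11.1.3].

### 3.1 A Nested Construction

Let $h=\lceil\log_2m\rceil$. Take a rooted tree of depth $h$ whose leaves are $1,\dots,m$ and whose inner nodes have two children each. Let $R_\mu$ be the set of leaves in the subtree of the node $\mu$, let $m_\mu=|R_\mu|$, and let $\mu'$ be the sibling of $\mu$. For a large integer $\Lambda$ put $L_d=\Lambda^{3(h+1-d)}$. In estimates of distances and costs, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ with $m,n,\alpha$ fixed.

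For each node $\mu$ of depth $d\ge1$ create a *stack* $S_\mu$ of $m_{\mu'}$ departments of length $L_d$. The stacks contain $n_0\le mh$ departments in total. The other $q=n-n_0$ departments are *small* and have length 1.

A *placement* $\varphi$ maps the small departments to leaves. Given $\varphi$, let $D_\mu$ consist of the members of the stacks of all proper descendants of $\mu$, together with the small departments mapped into $R_\mu$. The pairs within $S_\mu$ and the pairs in $S_\mu\times D_\mu$ are the *ties* of $\mu$.

An assignment $r$ is *regular* for $\varphi$ if no tie has both departments in the same row. An inner node with children $\mu,\mu'$ is *split* if $r(S_\mu)\cap r(S_{\mu'})=\emptyset$.

**Lemma 1** *Let $r$ be regular for $\varphi$. There is a map $\rho:[m]\to[m]$, determined by the rows of the stacks alone, such that $r(j)=\rho(\varphi(j))$ for all small $j$. If the parent of $\mu$ is split, then $r(D_\mu)\subseteq r(S_{\mu'})$ and $\rho(R_\mu)\cap\rho(R_{\mu'})=\emptyset$. In particular, if all inner nodes are split, then $r$ determines $\varphi$.*

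**Proof.** Put $U_{\rm root}=[m]$, and $U_\mu=U_\nu\setminus r(S_\mu)$ for each child $\mu$ of $\nu$. Regularity and induction on the depth give

$$r(S_\mu)\subseteq U_\nu,\qquad |U_\mu|=m_\nu-m_{\mu'}=m_\mu,\qquad r(D_\mu)\subseteq U_\mu .$$

For a leaf $i$ let $\rho(i)$ be the only element of $U_i$. This proves the first statement.

If $\nu$ is split, then $r(S_\mu)$ and $r(S_{\mu'})$ partition $U_\nu$. So $U_\mu=r(S_{\mu'})$ and $U_{\mu'}=r(S_\mu)$ are disjoint, and they contain $\rho(R_\mu)$ and $\rho(R_{\mu'})$ respectively. If all inner nodes are split, then $\rho$ is injective. $\square$

Next we define a *reference layout* with a parameter $a\in\{1/6,1/4\}$. Put $y_{\rm root}=0$. If $\nu$ has children $\mu,\mu'$ of depth $d$, center $S_\mu$ at $y_\nu-aL_d$ and $S_{\mu'}$ at $y_\nu+aL_d$, and set

$$y_\mu=y_\nu-\left(\tfrac12-a+\Lambda^{-2}\right)L_d,\qquad y_{\mu'}=y_\nu+\left(\tfrac12-a+\Lambda^{-2}\right)L_d .$$

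Each stack $S_\mu$ has one department in each row of $R_{\mu'}$. The small departments mapped to leaf $i$ stand side by side in row $i$, starting at $y_i$.

This layout is feasible for large $\Lambda$. Indeed, all other departments that share a row with a member of $S_{\mu'}$ and are not longer than it belong to $D_\mu$. They lie entirely within $O(L_d\Lambda^{-3})$ of $y_\mu$, whereas $S_{\mu'}$ ends at distance $L_d\Lambda^{-2}$ from $y_\mu$. The center distances are

$$0\ \text{ within }S_\mu,\qquad 2aL_d\ \text{ on }S_\mu\times S_{\mu'},\qquad\left(\tfrac12-2a+O(\Lambda^{-2})\right)L_d\ \text{ on }S_\mu\times D_\mu. \tag{2}$$

### 3.2 Small Approximation Factors

The bottleneck objective gives the most direct application.

**Theorem 2** *If $1\le\alpha<3$ and $n\ge mh$, then $N_\alpha^{\max}(m,n)\ge m^{n-mh}$.*

**Proof.** Fix a placement. For every $\mu$ of depth $d\ge1$, give weight $6/L_d$ to its ties and weight $3/L_d$ to the pairs in $S_\mu\times S_{\mu'}$. By (2), the reference layout with $a=1/6$ costs $1+o(1)$. So for large $\Lambda$, every assignment that serves the instance has a layout of cost less than 3.

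In that layout the ties of $\mu$ have distance less than $L_d/2$, and the pairs in $S_\mu\times S_{\mu'}$ have distance less than $L_d$. None of these pairs can share a row. Thus the assignment is regular and all inner nodes are split. By Lemma 1, each assignment serves at most one of the $m^q$ placements. $\square$

With the weighted sum, a layout may leave some nodes unsplit and pay for doing so. We choose the price of each node proportional to the information that it carries about the placement.

**Theorem 3** *For $1\le\alpha<2$ we have $\beta_\alpha(m)\ge m^{2-\alpha}$. Moreover, $N_1(m,n)\ge(1-o(1))\,m^{n-mh}$ as $n\to\infty$, and $N_1(2,n)\ge2^{n-2}-2$ for $n\ge4$.*

**Proof.** For an inner node $\nu$ with children $\mu,\mu'$ let

$$w_\nu=\frac{m_\nu\ln m_\nu-m_\mu\ln m_\mu-m_{\mu'}\ln m_{\mu'}}{m\ln m}>0 .$$

These numbers sum to 1 by telescoping. Fix a surjective placement. Give weight $\Lambda/L_d$ to all ties of nodes of depth $d$. For each inner node $\nu$ with children $\mu,\mu'$ of depth $d$, choose one pair in $S_\mu\times S_{\mu'}$, the *link* of $\nu$, and give it weight $2w_\nu/L_d$. By (2), the reference layout with $a=1/4$ costs $1+o(1)$.

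Consider a layout $(r,x)$ within a factor $\alpha$ of optimal. Its cost is at most $\alpha+o(1)$, so the ties of depth $d$ have distance $O(L_d/\Lambda)$. In particular $r$ is regular. There are two cases for an inner node $\nu$.

- If $\nu$ is not split, then a member of $S_\mu$ shares a row with a member of $S_{\mu'}$. The link therefore has distance at least $(1-o(1))L_d$.
- If $\nu$ is split, take a small department in $D_\mu$, which exists by surjectivity. By Lemma 1 it shares a row with a member of $S_{\mu'}$. The link therefore has distance at least $(1/2-o(1))L_d$.

Hence the cost is at least $2-\sum_{\nu\text{ split}}w_\nu-o(1)$. This sum takes only finitely many values, so for large $\Lambda$ we obtain

$$\sum_{\nu\text{ split}}w_\nu\ge2-\alpha. \tag{3}$$

For $\alpha=1$ all inner nodes are split, and each assignment serves at most one surjective placement. There are $(1-o(1))m^q$ such placements as $q\to\infty$. For $m=2$ we have $n_0=2$, and there are exactly $2^{n-2}-2$.

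For general $\alpha$ let $m$ divide $q$, give each leaf $q/m$ slots, and fill the slots at random with the small departments. Suppose that $r$ serves at least one of the resulting placements. By Lemma 1, it can serve a placement only if every slot of every leaf $i$ receives row $\rho(i)$. This prescribes a single word. Its frequency vector $p$ is the distribution of $\rho(X)$ for a uniformly random leaf $X$.

Reveal $X$ by walking down from the root, and let $Y_\nu$ be the child chosen at $\nu$. If $\nu$ is split and $X\in R_\nu$, then $\rho(X)$ determines $Y_\nu$. The chain rule for mutual information and (3) give

$$
\begin{aligned}
\operatorname{Ent}(p)=I(X;\rho(X))&=\sum_\nu\frac{m_\nu}m\,I(Y_\nu;\rho(X)\mid X\in R_\nu)\\
&\ge\sum_{\nu\text{ split}}\frac{m_\nu}m\operatorname{Ent}\!\left(\frac{m_\mu}{m_\nu},\frac{m_{\mu'}}{m_\nu}\right)
=\ln m\sum_{\nu\text{ split}}w_\nu\ \ge\ (2-\alpha)\ln m .
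\end{aligned}
$$

By (1), a sufficient list has at least $(q+1)^{-m}m^{(2-\alpha)q}$ members. $\square$

### 3.3 Arbitrary Approximation Factors

The next bound holds however large $\alpha$ is, and it uses only two different lengths.

**Theorem 4** *For every $\alpha\ge1$, both $\beta_\alpha(m)$ and $\beta_\alpha^{\max}(m)$ are at least $H_{m+1}-1$.*

**Proof.** Let $A=H_{m+1}-1$ and $\theta_s=1/((s+1)A)$ for $s\in[m]$, so that $\sum_s\theta_s=1$. Choose $q$ such that all $q\theta_s/s$ are integers. Divide $q$ slots into groups, with $q\theta_s/s$ groups of size $s$, and fill the slots at random with $q$ departments of length 1. For each $s$ add a set $B_s$ of $m-s$ departments of length $\Lambda>2\alpha n^3$, where $n$ is the total number of departments.

Pairs within a group have weight $\Lambda$. Pairs within $B_s$, and pairs between $B_s$ and a group of size $s$, have weight 1.

Give the members of $B_s$ a common center. Starting at this center, place the groups of size $s$ as consecutive columns in the other $s$ rows. Put different values of $s$ far apart. This layout costs at most $n^3$ for either objective.

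On the other hand, any pair of positive weight in a common row costs at least $\Lambda/2$. So if $r$ serves the instance, then $U_s=[m]\setminus r(B_s)$ has $s$ elements, and every group of size $s$ uses each row of $U_s$ once.

For a fixed $r$, this allows $\prod_s(s!)^{q\theta_s/s}$ words, all with frequencies $p_c=\sum_{s:\,c\in U_s}\theta_s/s$. By (1), $r$ serves the instance with probability at most

$$(q+1)^m\Big(\prod_sG_s^{\theta_s}\Big)^q,\qquad\text{where } G_s=\Big(s!\prod_{c\in U_s}p_c\Big)^{1/s}.$$

Number the rows so that $p_1\ge\dots\ge p_m$. The inequality of arithmetic and geometric means gives $G_s\le(\prod_{i\le s}ip_i)^{1/s}\le\frac1s\sum_{i\le s}ip_i$. Applying it again yields

$$\prod_sG_s^{\theta_s}\le\sum_s\theta_sG_s\le\frac1A\sum_i ip_i\sum_{s\ge i}\frac1{s(s+1)}\le\frac1A .$$

Thus a sufficient list has at least $(q+1)^{-m}A^q$ members. $\square$

## 4 Reducing the Number of Row Assignments

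Multiplying all centers by $\alpha$ multiplies both objectives by $\alpha$. It is therefore enough to find a list that contains a proper coloring of the overlap graph of $\alpha x$ for every layout $(r,x)$. We obtain such lists by sampling.

**Lemma 5** *Let $\mathcal G$ be a set of graphs on $[n]$. Suppose that a random assignment properly colors each $G\in\mathcal G$ with probability at least $b^{-n}$. Then some list of at most $\lceil n^2b^n\rceil$ assignments contains a proper coloring of every $G\in\mathcal G$.*

**Proof.** That many independent samples all fail for a given graph with probability at most $e^{-n^2}$. There are fewer than $2^{n^2}$ graphs. $\square$

### 4.1 Dilating a Layout by Three

Fix a layout $(r,x)$ and define the half-open intervals

$$K_v=\left[3x_v-\tfrac12\ell_v,\ 3x_v+\tfrac12\ell_v\right),\qquad \widehat K_v=\left[3x_v-\tfrac32\ell_v,\ 3x_v+\tfrac32\ell_v\right).$$

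The intervals $\widehat K_v$ form a scaled copy of the layout, so every point lies in at most $m$ of them.

**Lemma 6** *There is an assignment $g:[n]\to[m]$ with the following properties.*

*(a) If $u\neq v$ and $K_u\cap K_v\ne\emptyset$, then $g(u)\ne g(v)$.*

*(b) If $K_v\subseteq K_u$ and $\ell_v<\ell_u$, then $g(v)<g(u)$.*

*(c) The intersection graph of the intervals $K_v$ with $g(v)\le2$ is a disjoint union of stars.*

**Proof.** Number the departments so that $\ell_1\ge\dots\ge\ell_n$, and let $P(v)=\{u<v:K_v\subseteq\widehat K_u\}$. Since also $K_v\subseteq\widehat K_v$, we have $|P(v)|\le m-1$. So we may define recursively

$$g(v)=\max\big([m]\setminus g(P(v))\big).$$

If $u<v$ and $K_u$ meets $K_v$, then $\ell_v\le\ell_u$ implies $u\in P(v)$. This gives (a).

In the situation of (b) we have $P(u)\cup\{u\}\subseteq P(v)$. The set $P(u)\cup\{u\}$ uses all of the rows $g(u),\dots,m$, so $g(v)<g(u)$.

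For (c), let $u<v$ be adjacent in that graph. Then $K_v$ is contained in $\widehat K_v$, in $\widehat K_u$, and in $m-2$ intervals $\widehat K_z$ with $g(z)=3,\dots,m$. No further interval can meet $K_v$, so $u$ is the only neighbor of $v$. Hence every edge has an endpoint of degree one. $\square$

Together with Theorem 2, the next result shows that the threshold for the (B-MRFLP) is exactly 3 for every $m\ge2$.

**Corollary 7** *There is a list of at most $\lceil n^2(m-0.3)^n\rceil$ assignments that is 3-sufficient for all lengths and both objectives.*

**Proof.** Let $b=m-0.3$. Assign each department independently to row 1 with probability $1.7/(3b)$, to row 2 with probability $3.4/(3b)$, and to each other row with probability $1/b$. The assignment is proper for $3x$ if every $v$ with $g(v)\ge3$ receives row $g(v)$ and every star is properly colored with rows 1 and 2.

For an isolated vertex the latter event has probability $1.7/b$. For a star with $k\ge2$ vertices it has probability

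$$(2^{k-1}+2)\,(1.7/3)^k\,b^{-k}\ge b^{-k}.$$

To check the inequality, note that $(3/1.7)^k$ is less than $4,6,10,18$ for $k=2,3,4,5$, and less than $2^{k-1}$ for $k\ge6$. So the assignment is proper with probability at least $b^{-n}$, and Lemma 5 applies. $\square$

### 4.2 Dilating by More than Three

Any further dilation opens a gap next to each department. We show that these gaps create enough proper colorings to match the order of Theorem 4.

**Theorem 8** *Let $\alpha>3$ and $\delta=(\alpha-3)/(2\alpha)$. There is a list of at most $\lceil n^2(7000\,\delta^{-2}H_m)^n\rceil$ assignments that is $\alpha$-sufficient for all lengths and both objectives.*

**Proof.** Assign each department independently to row $c$ with probability $1/(cH_m)$. Fix a layout and take $g$ from Lemma 6. Obtain the half-open interval $J_v$ by removing length $\delta\ell_v$ from both ends of $K_v$, and let $\lambda_v$ be its left endpoint. Since $1-2\delta=3/\alpha$, the intersection graph of the $J_v$ is the overlap graph of $\alpha x$. We bound from below the probability that it is properly colored.

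*Step 1: Blocks of rows.* For $k\ge0$ choose $a_k\in\{2^k,\dots,2^{k+1}-1\}$. The $k$-th *block* consists of the rows $c\in[m]$ with $a_k\le c<a_{k+1}$. If $g(v)$ lies in this block, we call it the block of $v$ and put

$$s(v)=2^{k+2},\qquad \Delta(v)=g(v)-a_k+1 .$$

Both the size of the block and its row numbers are at most $s(v)$.

Suppose that the $a_k$ are chosen uniformly at random. If $2^t\le g(v)<2^{t+1}$, then $v$ has block $t-1$ or $t$. As $a_k$ varies, the positive values of $g(v)-a_k+1$ are distinct integers. So each of the two possible blocks contributes at most $2^{-k}\sum_{i=1}^{2^k}\ln(2^k/i)\le1$ to the expectation of $\ln(s(v)/(4\Delta(v)))$. Summing over $v$, we can fix the blocks so that

$$\prod_v\frac{\Delta(v)}{s(v)}\ge(4e^2)^{-n}. \tag{4}$$

*Step 2: Counting colorings.* Order the departments by $\lambda_v$, breaking ties arbitrarily. Call $u$ a *predecessor* of $v$ if it comes earlier, has the same block, and $J_u$ meets $J_v$. In that case $\lambda_v\in J_u$. By Lemma 6(a), $v$ and its predecessors have distinct values of $g$.

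A row in the block of $v$ is *open* at $v$ if it is not $g(u)$ for a predecessor $u$. Let $f(v)\ge1$ be the number of open rows. It equals the size of the block minus the number of predecessors. Coloring the departments in order, each within its block, gives at least $\prod_vf(v)$ proper colorings. Hence the probability of a proper coloring is at least

$$H_m^{-n}\prod_v\frac{f(v)}{s(v)}. \tag{5}$$

*Step 3: Few departments have few open rows.* Let $C(u)$ be the set of all $v$ that have $u$ as a predecessor and satisfy $g(v)>g(u)$.

We claim that for $v\in C(u)$, the interval $K_v$ extends at least as far to the right as $K_u$. If $\ell_v\ge\ell_u$, this follows from $\lambda_v+(1-\delta)\ell_v\ge\lambda_u+(1-\delta)\ell_u$. If $\ell_v<\ell_u$, then $K_v$ starts at $\lambda_v-\delta\ell_v>\lambda_u-\delta\ell_u$, and Lemma 6(b) rules out $K_v\subseteq K_u$. This proves the claim.

Consequently every $K_v$ with $v\in C(u)$ contains the final part of $K_u$ of length $\delta\ell_u$. So the members of $C(u)$ have length at least $\delta\ell_u$ and distinct values of $g$. In particular $|C(u)|\le s(u)$.

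Cut $J_u$ into $Q=\lceil\delta^{-2}\rceil$ half-open pieces of length at most $\delta^2\ell_u$. Suppose that $v,w\in C(u)$, that $\lambda_v$ and $\lambda_w$ lie in the same piece, and that $v$ comes no later than $w$. Then

$$0\le\lambda_w-\lambda_v<\delta^2\ell_u\le\delta\ell_w ,$$

so $\lambda_v\in K_w$. Every predecessor $z$ of $v$ satisfies $z\ne w$ and $\lambda_v\in K_z$. Thus row $g(w)$ is open at $v$.

It follows that, among the members of $C(u)$ starting in one piece, the $i$-th from the end has at least $i$ open rows. So at most $Qt$ members of $C(u)$ have $f(v)\le t$, and the $i$-th smallest value of $f$ on $C(u)$ is at least $i/Q$. Therefore

$$\sum_{v\in C(u)}\frac1{\sqrt{f(v)s(v)}}\le\sqrt{\frac Q{s(u)}}\ \sum_{i=1}^{s(u)}\frac1{\sqrt i}\le2\sqrt Q. \tag{6}$$

*Step 4: Conclusion.* The block of $v$ has $\Delta(v)$ rows numbered at most $g(v)$. At most $f(v)$ of them are open, and $g(v)$ itself is open. Hence $v$ belongs to at least $\Delta(v)-f(v)$ of the sets $C(u)$. Summing (6) over $u$, and using $f(v)\le s(v)$ and $\delta<1/2$, we obtain

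$$\frac1n\sum_v\frac{\Delta(v)}{\sqrt{f(v)s(v)}}\le2\sqrt Q+1\le\frac{\sqrt5+1/2}\delta .$$

The geometric mean of these terms obeys the same bound. With (4), this gives

$$\prod_v\frac{f(v)}{s(v)}=\prod_v\left(\frac{\Delta(v)}{s(v)}\right)^{2}\prod_v\left(\frac{\Delta(v)}{\sqrt{f(v)s(v)}}\right)^{-2}\ge\left(\frac{4e^2(\sqrt5+1/2)}{\delta}\right)^{-2n}\ge\left(\frac{7000}{\delta^{2}}\right)^{-n}.$$

The theorem now follows from (5) and Lemma 5. $\square$

### 4.3 Equal and Nearly Equal Lengths

The instances of Section 3 use very different lengths. For exact optimization of the weighted sum, the growth rate $m$ does not depend on this feature. It persists when the lengths are arbitrarily close to equal, and drops below $e$ when they are equal.

**Theorem 9** *Consider the (MRFLP) with fixed $m$ and $\alpha=1$.*

*(a) If all lengths are equal, then $\lceil n^2b^n\rceil$ assignments suffice, where $b=m/(m!)^{1/m}<e$.*

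*(b) For every $\eta>0$ there are lengths within a factor $1+\eta$ of each other for which $m^{n-o(n)}$ assignments are necessary.*

**Proof.** (a) Scale the lengths to 1. Replacing each $x_i$ by $\lfloor x_i+\xi\rfloor$, with $\xi$ uniform in $[0,1)$, preserves feasibility and expected distances. So some optimal layout consists of columns, as in [8, Lemma 4]. A uniformly random assignment separates a column of $k\le m$ departments with probability

$$\prod_{i=0}^{k-1}(1-i/m)\ge(m!/m^m)^{k/m}=b^{-k},$$

because the factors decrease with $i$. Now apply Lemma 5.

(b) Let $k$ be the largest even integer not exceeding $\sqrt n$, let $D=\lfloor n/(mk)\rfloor$, and take an integer $L\ge(D+m)/\eta$. Form stacks $S_1,\dots,S_{kD}$. For each *rank* $i\in[m]$, the stack $S_t$ has one department of length $L+d_t+i$, where $d_t=\lceil t/k\rceil$. The $o(n)$ remaining departments have length $L$ and zero weights. Put

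$$\sigma_t=L+\tfrac12(d_t+d_{t+1}+m+1),\qquad C=\sum_{t<kD}\sigma_t .$$

The *anchor* of a stack is its department of rank 1. Consecutive anchors are joined with weight 1, and each anchor is joined to the other members of its stack with weight $C+2$.

Put rank $i$ in row $i$ for odd $t$, and in row $m+1-i$ for even $t$. Giving each stack a common center, with consecutive centers $\sigma_t$ apart, yields a layout of cost $C$.

In any layout of cost at most $C$, the members of a stack occupy distinct rows. Let $z_t$ be the center of the anchor of $S_t$, and let $e_t$ be the largest distance from $z_t$ to a center in $S_t$. If rank $i$ of $S_t$ shares a row with rank $j$ of $S_{t+1}$, then

$$|z_t-z_{t+1}|+e_t+e_{t+1}\ge\sigma_t+\tfrac12(i+j-m-1).$$

The left-hand sides sum over $t$ to at most the cost. For each $t$, the average of $i+j$ over the rows is $m+1$. Taking the row with the largest $i+j$ for each $t$ therefore shows that $i+j=m+1$ always. So the assignment of the stacks described above is the only optimal one, up to renaming the rows.

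Each of the $D-m+1$ lengths $L+m+1,\dots,L+D+1$ occurs exactly $k$ times in every row. Permuting departments of equal length, together with their weights, produces at least

$$\frac1{m!}\left(\frac{(mk)!}{(k!)^m}\right)^{D-m+1}=m^{n-o(n)}$$

instances, no two of which have a common optimal assignment. $\square$

## 5 Summary and Future Research Directions

For a fixed number of rows and worst-case lengths, no rule based on lengths alone can shorten the exact enumeration in [8] by more than a constant factor. Below the approximation factor 2 the growth rate remains polynomial in $m$. For every fixed factor above 3 it is of order exactly $\log m$. For the bottleneck objective, 3 is the precise factor at which an exponential saving becomes possible.

Three questions remain open.

1. For the weighted sum, the transition to logarithmic growth is located only within the interval $[2,3]$.
2. For either objective, we do not know the order of the growth rate in $m$ at $\alpha=3$.
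3. The constant in Theorem 8 is large, so it improves on Corollary 7 only for very large $m$. Sharper bounds for two to five rows would be of computational interest.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] M.F. Anjos, A. Fischer, and P. Hungerländer. Improved exact approaches for row layout problems with departments of equal length. *European Journal of Operational Research*, 270(2):514–529, 2018.

[3] T.M. Cover and J.A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[4] A. Fischer, F. Fischer, and P. Hungerländer. New exact approaches to row layout problems. *Mathematical Programming Computation*, 11:703–754, 2019.

[5] M.L. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 5(1):61–68, 1984.

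[6] G. Gutowski, K. Junosza-Szaniawski, F. Klesen, P. Rzążewski, A. Wolff, and J. Zink. Coloring and recognizing mixed interval graphs. arXiv:2303.07960, 2023.

[7] P. Hungerländer and M.F. Anjos. A semidefinite optimization approach to space-free multi-row facility layout. *Les Cahiers du GERAD* G-2012-03, 2012.

[8] P. Hungerländer and M.F. Anjos. A semidefinite optimization-based approach for global optimization of multi-row facility layout. *Les Cahiers du GERAD* G-2014-45, 2014.

[9] K. Knopp. Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society*, 3:205–211, 1928.
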